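\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Beyond Double Robustness in Difference-in-Differences\\ with Multiple Time Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much misspecification can be tolerated when recovering group-time average treatment effects in staggered Difference-in-Differences designs. The doubly robust estimand of Callaway and Sant'Anna (2021) uses one comparison group and one base period, and it is correct if either of its two working models is. We give a closed-form estimand that is correct in those two cases and also whenever the propensity score model for \emph{some} comparison group and the outcome model for \emph{some} base period are correct, without knowing which. It also survives certain violations of parallel trends. With continuous covariates, we prove that this is the largest extension of double robustness, among linear restrictions on group probabilities and trends, that permits uniformly consistent estimation, and that no asymptotically linear estimator attains it at a uniform root-$n$ rate. Both facts follow from necessary and sufficient conditions for estimation over any finite union of such models. We provide uniformly valid confidence bands of root-$n$ width, and an estimator that is pointwise asymptotically normal if any one working model is correct.
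\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) studies with staggered adoption are now commonly organized around $ATT(g,t)$, the average effect in period $t$ among units first treated in period $g$. Theorem 1 of \citet{CS}, henceforth CS, identifies this parameter under conditional parallel trends. It offers outcome regression, inverse probability weighting and doubly robust (DR) estimands, which build on \citet{HIT}, \citet{Abadie} and \citet{SZ}. Each compares group $g$ with one comparison group, between period $t$ and one base period. The DR estimand remains correct when one of its two working models is wrong, and Theorem 2 of CS turns this property into root-$n$ inference. We call these two working models the \emph{default} models.

A staggered design usually contains other comparison groups, each with its own propensity score, and other base periods, each with its own outcome regression. It is known that they can be used to reduce variance. In this article we ask how much robustness they can add while both guarantees of the DR estimand are kept. The answer comes in three steps: (i) a new identification result, (ii) a characterization of what any procedure can achieve, and (iii) estimation and inference.

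For the first step, let $\theta_{jk}$ be the DR estimand that uses comparison group $j\in\{0,\dots,J\}$ and base period $k\in\{0,\dots,K\}$, so that $\theta_{00}$ is the estimand of CS. We show that
\begin{equation}\label{eq:intro}
ATT(g,t)=\operatorname{median}\Big\{\theta_{00},\ \min_j\max_k\theta_{jk},\ \max_j\min_k\theta_{jk}\Big\}
\end{equation}
if the default propensity score model is correct, or the default outcome model is correct, or at least one model of each kind is correct. There are $2+JK$ minimal sufficient sets of correct models in place of two. The result needs no parallel trends restriction beyond the ``not-yet-treated'' assumption of CS, and it continues to hold in some cases where both of their parallel trends assumptions fail.

For the second step, we consider any finite list of scenarios. Each scenario places linear restrictions on the group probabilities and on the conditional means of the potential outcomes. These may come from working models, parallel trends or limits on anticipation. We prove that a uniformly consistent estimator exists if and only if every \emph{pair} of scenarios shares an unbiased linear moment. An estimator that is uniformly root-$n$ consistent and asymptotically linear exists if and only if \emph{all} the scenarios share one, with finite variance. It follows that the cases covered by \eqref{eq:intro} are the only ones that can be added to the two of CS, and that no asymptotically linear estimator can add any of them at a uniform root-$n$ rate.

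For the third step, we show that the sample analogue of \eqref{eq:intro} is uniformly root-$n$ consistent over the enlarged set of cases, and we give confidence bands with uniform coverage. A second estimator coincides with that of CS, with probability tending to one, when a default model is correct. It is pointwise asymptotically normal as soon as any one of the $J+K+2$ models is correct.

\bigskip
\textbf{Recent Related Literature:} The closest paper is \citet{CSX}. They show that many comparison groups and base periods identify the same $ATT(g,t)$, and they combine them to attain the semiparametric efficiency bound; see also \citet{MS}. \citet{DK} combine period-by-period comparisons with time-varying covariates, and their estimator is consistent if the whole propensity score model or the whole outcome model is correct. We use the same overidentification to gain robustness. These estimators are asymptotically linear when their models are correct, which by Theorem \ref{thm:max} rules out the uniform guarantee obtained here.

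\citet{HW} obtain consistency when one of several candidate models for the \emph{same} two nuisance functions is correct. Our additional cases are ones in which every candidate for the two default functions may be wrong. \citet{Lip} obtains robustness to all but one of several nuisance functions in repeated cross sections, under an additive outcome model and an invariance restriction on density ratios, neither of which we impose. \citet{RR01} and \citet{Mol} study when doubly and multiply robust estimating functions exist. Our criterion covers all estimators, and it shows that a multiply robust estimator can exist when no multiply robust influence function does.

Several of our ingredients have precedents. \citet{CT} select nuisance models using the fact that a correct model makes a row or a column of an array of DR functionals constant. \citet{TCR} clip a DR estimator to an interval formed from other estimators. Balancing either across units or across periods underlies \citet{SDID}. \citet{BK} bound the effect by extremes over base periods, \citet{GR} study several identifying formulas for one effect, and majority rules are familiar from work on invalid instruments \citep{KZCS}. The min-max combination of pairwise estimators is taken from \citet{JN}, and \citet{CL} show that linear estimators can fail on unions of convex sets. Our lower bounds use random perturbations in the manner of \citet{RR97} and \citet{BKW}. To our knowledge, formula \eqref{eq:intro}, the criterion and the maximality result are new.

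\bigskip
\textbf{Organization of the paper:} Section \ref{sec:id} contains the identification result, Section \ref{sec:lim} the characterization, and Section \ref{sec:est} the results on estimation and inference. Section \ref{sec:con} closes with limitations. All proofs are in Appendix A.

\section{Identification}\label{sec:id}

\subsection{Setup}

There are $\cT$ periods and treatment is absorbing. Let $G\in\{2,\dots,\cT,\infty\}$ be the first treated period, with $G=\infty$ for units that are never treated. Write $\cC$ for the support of $G$ and $G_c=\one\{G=c\}$. The pre-treatment covariates are $X\in\R^d$, and $\pi_c(X)=P(G=c\mid X)$. The observed outcome in period $s$ is $Y_s$ and the untreated potential outcome is $Y_s(0)$. Put $W=(Y_1,\dots,Y_\cT,X,G)$. All expectations that we write are assumed to exist. The target is
\[
ATT(g,t)=\E[Y_t-Y_t(0)\mid G=g].
\]
Fix an anticipation horizon $\delta\geq0$, a finite $g\in\cC$ and a period $t\geq g-\delta$. Define
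\[
\Omega=\{(c,s):s<c-\delta\},\qquad \cN=\{c\in\cC:c>t+\delta\},\qquad \cB=\{1,\dots,g-\delta-1\}.
\]
These are the group-period pairs unaffected by treatment, the available comparison groups, and the available base periods. We assume that $\cN$ and $\cB$ are nonempty.

\subsection{Identifying Assumptions}

\begin{assumption}[Random Sampling]\label{a:iid}
$W_1,\dots,W_n$ are independent copies of $W$.
\end{assumption}

\begin{assumption}[Limited Anticipation]\label{a:ant}
For every $s$, $\E[Y_s-Y_s(0)\mid X,G]=0$ a.s.\ on the event $(G,s)\in\Omega$.
\end{assumption}

\begin{assumption}[Conditional Parallel Trends]\label{a:pt}
For a known $t_0\in\cB$, there are functions $a_c$ and $\mu_s$ such that $\E[Y_s(0)\mid X,G]=a_G(X)+\mu_s(X)$ a.s.\ for $t_0\leq s\leq t$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:ov}
$\sum_{c\in\cN}\pi_c(X)>0$ a.s.\ on the event $G=g$.
\end{assumption}

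Assumption 5 of CS implies Assumption \ref{a:pt} with $t_0=\max\{1,\min\cC-\delta-1\}$; see Lemma \ref{l:cs}. Their assumption therefore already supplies several base periods for groups treated after the first. Assumption \ref{a:ov} is weaker than their overlap condition.

A \emph{weighting model} is a function $w_j(X,G)$ that vanishes unless $G\in\cN$. The leading example is
\[
w_j=\frac{p_j(X)}{1-p_j(X)}\one\{G\in\cN_j\},
\]
where $\cN_j\subseteq\cN$ and $p_j$ is a working propensity score for group $g$ against the groups in $\cN_j$. An \emph{outcome model} consists of constants $(\lambda_{kb})_{b\in\cB}$ that sum to one and a working regression $m_k(X)$ for $Y_t-\sum_b\lambda_{kb}Y_b$. The leading example puts all weight on one base period $b_k$. Whenever we invoke Assumption \ref{a:pt}, we require $\lambda_{kb}=0$ for $b<t_0$. Let
\[
R_k=Y_t-\sum_{b\in\cB}\lambda_{kb}Y_b-m_k(X),
\]
and let $R_k(0)$ be the same expression with $Y_s(0)$ in place of $Y_s$.

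The researcher has weighting models $j=0,\dots,J$ and outcome models $k=0,\dots,K$. Index $0$ denotes the default. In CS, $\cN_0$ is $\cN$ or $\{\infty\}$, and $b_0=g-\delta-1$. We say that weighting model $j$ or outcome model $k$ is \emph{correctly specified} if, respectively,
\begin{equation}\label{eq:correct}
\E[G_g-w_j\mid X]=0\ \text{ a.s.}\qquad\text{or}\qquad \E[\one\{G\in\cN\}R_k\mid X]=0\ \text{ a.s.}
\end{equation}
Each model relies on only a part of Assumption \ref{a:pt}, and the following definition isolates that part.
\begin{itemize}
\item Weighting model $j$ is \emph{valid} if $\E[G_g-w_j\mid X]=0$ a.s.\ and $\E[(G_g-w_j)(Y_t(0)-\sum_b\lambda_{kb}Y_b(0))]=0$ for every $k$.
\item Outcome model $k$ is \emph{valid} if $\E[R_k(0)\mid X,G]=0$ a.s.\ on the event that $G=g$ or some $w_j\neq0$.
\end{itemize}
A valid weighting model needs its own comparison group to be parallel to group $g$ from every base period in use. A valid outcome model needs every group in use to be parallel from its own base period. Under Assumptions \ref{a:ant}--\ref{a:ov}, every correctly specified model is valid (Lemma \ref{l:cs}).

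\subsection{Multiply Robust Identification of the Group-Time Average Treatment Effects}

Define the array of DR estimands
\begin{equation}\label{eq:theta}
\theta_{jk}=\E\left[\left(\frac{G_g}{\E[G_g]}-\frac{w_j}{\E[w_j]}\right)R_k\right],
\end{equation}
where the second ratio is read as zero if $\E[w_j]=0$. For any array $\theta$, let
\[
\Phi_1(\theta)=\min_j\max_k\theta_{jk},\qquad \Phi_2(\theta)=\max_j\min_k\theta_{jk},\qquad
\Phi(\theta)=\operatorname{median}\{\theta_{00},\Phi_1(\theta),\Phi_2(\theta)\}.
\]
Our estimand is $ATT_{mr}(g,t)=\Phi(\theta)$. A \emph{pattern} is a pair $(I,L)$ with $I\subseteq\{0,\dots,J\}$ and $L\subseteq\{0,\dots,K\}$. Let
\[
\cF^*=\big\{(I,L):\ 0\in I,\ \text{ or }\ 0\in L,\ \text{ or both $I$ and $L$ are nonempty}\big\}.
\]

\begin{theorem}\label{thm:id}
Let Assumption \ref{a:ant} hold, and let $I$ and $L$ be the unknown sets of valid weighting models and valid outcome models.

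(i) If $(I,L)\in\cF^*$, then $ATT(g,t)=ATT_{mr}(g,t)$.

(ii) If at least one of $I$ and $L$ is nonempty, then $ATT(g,t)$ lies between $\Phi_1(\theta)$ and $\Phi_2(\theta)$, and
\[
|ATT_{mr}(g,t)-ATT(g,t)|\leq|\theta_{00}-ATT(g,t)|.
\]
\end{theorem}

Theorem 1 of CS corresponds to $J=K=0$. Either of their parallel trends assumptions makes the corresponding true nuisance functions valid, and $\Phi(\theta)$ is then their DR estimand. Setting $m_0=0$ or $w_0=0$ gives their other two estimands. When $J,K\geq1$, part (i) adds cases in which both default models fail. Part (ii) says that, as long as any one model is valid, the new estimand is never more biased than theirs.

For an example, take groups $3$, $4$ and $\infty$, with $g=t=3$ and $\delta=0$. Let $X$ equal $0$ or $1$ with equal probability, and let the group probabilities be $(1/6,1/6,2/3)$ at $X=0$ and $(1/3,1/3,1/3)$ at $X=1$. Let $\mu_1=\mu_3=0$ and $\mu_2(X)=-X$, and suppose that all working models ignore $X$. The not-yet-treated DR estimand of CS has bias $2/9$, and the never-treated one has bias $1/3$. However, the weighting model for group $4$ and the outcome model for base period $1$ are correct. Hence $ATT_{mr}$ has no bias once these two are among the models used, whatever the others are.

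\begin{remark}
Theorem \ref{thm:id} also weakens the identifying assumptions when no function is misspecified. Include the true odds weights for each single group in $\cN$, assuming they exist, and the true regression for each base period. Starting from parallel trends, add arbitrary shocks to the untreated outcomes of the comparison groups in the base periods. If one comparison group and one base period are free of shocks, their models are valid and $ATT_{mr}(g,t)=ATT(g,t)$. The researcher need not know which group or period this is. In contrast, a single shock to the never-treated group in period $g-\delta-1$ biases all the estimands of CS.
\end{remark}

\begin{remark}\label{r:cost}
The gain concerns models that are exactly correct, as in CS. Suppose that both default models are wrong by a small amount $\eta$ and the others have errors of order one. Then $\theta_{00}$ has bias $O(\eta^2)$, whereas the Lipschitz property of $\Phi$ gives only $O(\eta)$ for $ATT_{mr}$. We do not claim to improve product-rate guarantees for slowly converging first steps.
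\end{remark}

\section{Characterizing Attainable Robustness}\label{sec:lim}

We now ask whether another procedure could cover more cases. Pointwise consistency is too weak a standard for this question, because a nonparametric estimator needs no working model at all. A correct model provides accuracy at a sample size that does not depend on the functions left unmodeled \citep{RR97}. Accordingly, an estimator $\hat\vartheta$ is \emph{uniformly consistent} on a class of distributions if $\sup_PP(|\hat\vartheta-ATT(g,t)|>\rho)\to0$ for every $\rho>0$. It is \emph{uniformly root-$n$ consistent} if
\[
\lim_{\rho\to\infty}\limsup_{n\to\infty}\sup_PP\big(\sqrt n\,|\hat\vartheta-ATT(g,t)|>\rho\big)=0 .
\]

\subsection{Scenarios}

Fix an atomless probability measure $F$ on $\R^d$, measurable group probabilities $\pi^\circ(x)$ with $\pi_c^\circ\geq2\varepsilon>0$ for all $c\in\cC$, and bounded measurable functions $\mu_s^\circ(x)$. These reference functions stand for the fitted models. A working model asserts that some feature of the truth equals the same feature of the reference. For a distribution $P$, put
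\[
y_{cs}(x)=\E[Y_s\mid X=x,G=c]-\mu_s^\circ(x),\qquad \tau(x)=\E[Y_t-Y_t(0)\mid X=x,G=g].
\]
Fix $C\geq1+\sup_{s,x}|\mu_s^\circ(x)|$. Let $\cP$ be the set of distributions with $dP_X/dF\leq C$, $\pi_c\geq\varepsilon$, $|Y_s|\leq C$ and $|\tau|\leq C$.

A \emph{scenario} $S$ has two parts. The first is a linear subspace $U_S(x)\subseteq\R^{\cC}$ that contains $\pi^\circ(x)$ and whose orthogonal projection matrix is measurable in $x$. The second is a linear subspace $V_S\subseteq\R^{\cC\times\cT}\times\R$. The scenario describes the class
\[
\cP(S)=\big\{P\in\cP:\ \pi(X)\in U_S(X)\ \text{ and }\ (y(X),\tau(X))\in V_S\ \text{ a.s.}\big\}.
\]
Every such class contains the distribution $P^\circ$ under which $X\sim F$, the group probabilities are $\pi^\circ$, and $Y_s=Y_s(0)=\mu^\circ_s(X)+\sigma_s$, where the $\sigma_s$ are independent fair signs, independent of $(X,G)$.

For instance, the propensity score model for the comparison set $\cN_j$ is correct when $\pi(x)$ lies in
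\[
U_j(x)=\Big\{u:\ u_g=o_j(x)\sum_{c\in\cN_j}u_c\Big\},\qquad o_j=\pi_g^\circ\Big/\sum_{c\in\cN_j}\pi_c^\circ .
\]
A model for the odds between any two sets of groups is a restriction of the same type. For a subspace $H\subseteq\R^\cT$ that contains the constant vectors, let
\[
V(H)=\big\{(y,\tau):\ \text{for some }a\in\R^\cC\text{ and }v\in H,\ \ y_{cs}=a_c+v_s\text{ on }\Omega\ \text{ and }\ \tau=y_{gt}-a_g-v_t\big\}.
\]
This expresses Assumption \ref{a:ant}, parallel trends in all periods, and the outcome model $\mu(X)-\mu^\circ(X)\in H$.\footnote{These conditions imply $(y,\tau)\in V(H)$. Conversely, if $(y,\tau)\in V(H)$, choose $(a,v)$ as a linear function of $(y,\tau)$, and set $Y_s(0)=Y_s$ on $\Omega$ and $Y_s(0)=\mu^\circ_s(X)+a_G(X)+v_s(X)$ off $\Omega$. The conditions then hold, and neither $\tau$ nor the law of $W$ has changed.} We call $(U,V(H))$ a \emph{parallel trends scenario} and write it as $(U,H)$. The outcome model for base period $b_k$ corresponds to $H_k=\{v:v_t=v_{b_k}\}$. The two cases covered by CS are
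\[
S_{ps}=(U_0,\R^\cT)\qquad\text{and}\qquad S_{or}=(\R^\cC,H_0).
\]
Other choices of $V_S$ express other anticipation horizons, or parallel trends for only some groups and periods.

\subsection{Necessary and Sufficient Conditions}

Call a measurable function $\Lambda:\R^d\to\R^{\cC\times\cT}$ \emph{exact} for $S$ if, for $F$-almost every $x$,
\begin{equation}\label{eq:exact}
\sum_{c,s}\Lambda_{cs}(x)\,u_c\,y_{cs}=u_g\,\tau\qquad\text{for all }u\in U_S(x)\text{ and }(y,\tau)\in V_S .
\end{equation}
It suffices to check \eqref{eq:exact} on bases, so at each $x$ this is a finite linear system in $\Lambda(x)$. It makes $\sum_s\Lambda_{Gs}(X)(Y_s-\mu_s^\circ(X))$ an unbiased moment for $\E[G_g]\,ATT(g,t)$ on $\cP(S)$, whenever that moment is integrable. An estimator is \emph{asymptotically linear at} $P^\circ$ if, under $P^\circ$, $\sqrt n(\hat\vartheta-ATT(g,t))=n^{-1/2}\sum_i\psi(W_i)+o_p(1)$ for some $\psi$ with mean zero and finite variance.

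\begin{theorem}\label{thm:crit}
Let Assumption \ref{a:iid} hold, let $\cS$ be a finite set of scenarios, and consider estimation of $ATT(g,t)$ on $\bigcup_{S\in\cS}\cP(S)$.

(i) A uniformly consistent estimator exists if and only if, for all $S,S'\in\cS$, including $S=S'$, some $\Lambda$ is exact for both. If this fails, there is $\rho>0$ such that $\sup_PP(|\hat\vartheta-ATT(g,t)|>\rho)\geq1/2$ for every $n$ and every estimator.

(ii) A uniformly root-$n$ consistent estimator exists if and only if, for all $S,S'\in\cS$, some $\Lambda\in L^2(F)$ is exact for both.

(iii) A uniformly root-$n$ consistent estimator that is asymptotically linear at $P^\circ$ exists if and only if a single $\Lambda\in L^2(F)$ is exact for every $S\in\cS$.
\end{theorem}

Parts (i) and (ii) reduce robustness to many scenarios to double robustness for each pair. Part (iii) describes what methods based on influence functions can reach. The next theorem applies the criterion to all possible extensions of the DR guarantee, including those based on working models that we did not consider in Section \ref{sec:id}.

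\begin{theorem}\label{thm:max}
Let Assumption \ref{a:iid} hold, let $S=(U,H)$ be any parallel trends scenario, and consider the class $\cP(S_{ps})\cup\cP(S_{or})\cup\cP(S)$.

(i) A uniformly consistent estimator exists if and only if at least one of the following holds:
\begin{itemize}
\item[(a)] $U(x)\subseteq U_0(x)$ for almost every $x$;
\item[(b)] $H\subseteq H_0$;
\item[(c)] there is a measurable $w$ with $u_g=\sum_{c\in\cN}w(x,c)u_c$ for almost every $x$ and all $u\in U(x)$, and there are $(\lambda_b)_{b\in\cB}$ summing to one with $v_t=\sum_b\lambda_bv_b$ for all $v\in H$.
\end{itemize}

(ii) Unless (a) or (b) holds, no estimator is both uniformly root-$n$ consistent on this class and asymptotically linear at $P^\circ$.
\end{theorem}

Conditions (a) and (b) say that $S$ makes a default model correct, so that it adds nothing to CS. Condition (c) says that $S$ supplies one correct weighting model, $w$, and one correct outcome model, with weights $\lambda$ and regression $\mu_t^\circ-\sum_b\lambda_b\mu_b^\circ$. These are the three cases in $\cF^*$. In this sense Theorem \ref{thm:id} is the unique maximal extension of the DR guarantee. If $\cN$ or $\cB$ has only one element, then (c) implies (a) or (b), and no extension exists.

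For the usual working models, the criterion is combinatorial. Associate with a pattern $(I,L)$ the scenario $(\bigcap_{j\in I}U_j,\bigcap_{k\in L}H_k)$, where an empty intersection is the whole space. Say that the pattern \emph{covers} the cell $(j,k)$ if $j\in I$ or $k\in L$.

\begin{corollary}\label{cor:pat}
Let Assumption \ref{a:iid} hold. Suppose that $b_0,\dots,b_K$ are distinct and that the indicator vectors of $\cN_0,\dots,\cN_J$ are linearly independent, as they are for single groups or for nested not-yet-treated sets. A family of patterns admits a uniformly consistent estimator if and only if any two of its members, equal or not, cover a common cell. It then admits a uniformly root-$n$ consistent one. In particular, a family that contains $(\{0\},\emptyset)$ and $(\emptyset,\{0\})$ admits such an estimator if and only if it is contained in $\cF^*$.
\end{corollary}

\begin{remark}
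The impossibility results are proved using bounded outcomes, strict overlap and $P_X=F$. They carry over to any parametric working models that contain the reference functions, since estimating parameters only enlarges the classes. Logit and linear models with intercepts are covered by taking $\pi^\circ$ constant and $\mu^\circ=0$.
\end{remark}

\begin{remark}
The patterns $(\{0\},\emptyset)$ and $(\{1\},\emptyset)$ cover no common cell. So, when the two comparison sets differ, no estimator is uniformly consistent under the hypothesis that either the never-treated or the not-yet-treated propensity score model is correct. A researcher who gives up the default guarantee has other options. For example, Corollary \ref{cor:pat} allows the family in which a strict majority of the weighting models, or a strict majority of the outcome models, or one model of each kind is correct.
\end{remark}

\section{Estimation and Inference}\label{sec:est}

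We return to the setting of Section \ref{sec:id} and let the working functions $w_j(X,G;\gamma)$ and $m_k(X;\gamma)$ depend on a finite-dimensional parameter. It has an estimator $\hat\gamma$ and a pseudo-true value $\gamma^*=\gamma^*(P)$. Validity, correct specification and the array $\theta$ all refer to the functions at $\gamma^*$.

Let $h(W;\gamma)$ stack the variables $G_g$, $w_j$, $G_gR_k$ and $w_jR_k$. By \eqref{eq:theta}, $\theta=f(\E[h(W;\gamma^*)])$, where each coordinate of $f$ is a difference of two ratios. With $\E_n$ denoting the sample mean, define
\[
\hat\theta=f\big(\E_n[h(W;\hat\gamma)]\big),\qquad \widehat{ATT}_{mr}(g,t)=\Phi(\hat\theta).
\]
The entry $\hat\theta_{00}$ is the DR estimator of CS. The other entries apply the same formula to other comparison groups and base periods.

\subsection{Uniform Asymptotic Theory}

Let $\cQ$ be a class of distributions. In the next assumption, $C$ does not depend on $P\in\cQ$ and the $o_p(1)$ terms are uniform over $\cQ$.

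\begin{assumption}[First Step]\label{a:reg}
(i) On the ball of radius $1/C$ around $\gamma^*$, the $w_j$ and $m_k$ are twice continuously differentiable in $\gamma$. They, their first two derivatives and the $Y_s$ are bounded there by an envelope whose sixth moment is at most $C$.
(ii) $\E[G_g]\geq1/C$ and $|\E[w_j(X,G;\gamma^*)]|\geq1/C$ for all $j$.
(iii) $\sqrt n(\hat\gamma-\gamma^*)=\sqrt n\,\E_n[l]+o_p(1)$, where $l=l_P(W)$ has mean zero and $\E\|l\|^3\leq C$. An estimator $\hat l$ satisfies $\E_n\|\hat l-l\|^2=o_p(1)$.
(iv) With $h$ and its derivative evaluated at $\gamma^*$, the array
\[
\psi=\nabla f(\E[h])\,\big\{h-\E[h]+\E[\partial h/\partial\gamma']\,l\big\}
\]
satisfies $\E\|\psi\|^2\geq1/C$.
\end{assumption}

This is a uniform counterpart of Assumptions 7 and 8 of CS, with stronger moment conditions. It does not require any model to be correct. Let $\hat\psi$ be the sample analogue of $\psi$. We apply the multiplier bootstrap of CS to the whole array.

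\begin{algorithm}\label{alg}
1) Draw independent standard normal $\nu_1,\dots,\nu_n$, independent of the data. 2) Form $\max_{j,k}|n^{-1/2}\sum_i\nu_i\hat\psi_{jk}(W_i)|$. 3) Let $\hat q$ be the $(1-\alpha)$-quantile of this variable given the data. 4) Report $\hat C(g,t)=[\widehat{ATT}_{mr}(g,t)\pm\hat q/\sqrt n]$.
\end{algorithm}

\begin{theorem}\label{thm:unif}
Let Assumptions \ref{a:iid}, \ref{a:ant} and \ref{a:reg} hold on $\cQ$. Let $\cQ^*$ be the set of $P\in\cQ$ whose pattern of valid models is in $\cF^*$. Then $\widehat{ATT}_{mr}(g,t)$ is uniformly root-$n$ consistent on $\cQ^*$. For $0<\alpha<1$, $\hat q=O_p(1)$ uniformly, and
\[
\liminf_{n\to\infty}\ \inf_{P\in\cQ^*}P\big(ATT(g,t)\in\hat C(g,t)\big)\geq1-\alpha .
\]
If the conditions hold for several pairs $(g,t)$ and the maximum in step 2 is also taken over these pairs, the coverage is simultaneous.
\end{theorem}

The band may be conservative, but its width is of order $n^{-1/2}$ and it involves no model selection. In the simultaneous version, the valid models may differ from one pair $(g,t)$ to another.

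\subsection{Asymptotic Normality When Any One Model Is Correct}

The limit law of $\widehat{ATT}_{mr}(g,t)$ need not be normal. Asymptotic linearity can be restored at an arbitrarily small cost in the uniform rate. Choose $\kappa_n\to0$ with $\sqrt n\,\kappa_n\to\infty$. Following \citet{Stute}, we check \eqref{eq:correct} with the statistics
\[
\sup_x\big|\E_n[(G_g-w_j)\one\{X\leq x\}]\big|\qquad\text{and}\qquad
\sup_x\big|\E_n[\one\{G\in\cN\}R_k\one\{X\leq x\}]\big|,
\]
evaluated at $\hat\gamma$. Let $(\hat I,\hat L)$ collect the models whose statistic is at most $\kappa_n$. Order the cells lexicographically, and select one as follows.
\begin{itemize}
\item If $(\hat I,\hat L)\in\cF^*$, take the first cell with $|\hat\theta_{jk}-\Phi(\hat\theta)|\leq\kappa_n$. There is one, because $\Phi(\hat\theta)$ is an entry of $\hat\theta$.
\item Otherwise, take the first cell covered by $(\hat I,\hat L)$, or $(0,0)$ if there is none.
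\end{itemize}
Let $\widetilde{ATT}(g,t)$ be the selected entry of $\hat\theta$.

\begin{theorem}\label{thm:any}
Let Assumptions \ref{a:iid}--\ref{a:reg} hold on $\cQ$.

(i) Suppose that at least one of the $J+K+2$ models is correctly specified under a fixed $P\in\cQ$. Then some fixed cell $(j,k)$ is selected with probability tending to one, and
\[
\sqrt n\big(\widetilde{ATT}(g,t)-ATT(g,t)\big)=\sqrt n\,\E_n[\psi_{jk}]+o_p(1)\xrightarrow{d}N\big(0,\E[\psi_{jk}^2]\big).
\]

(ii) Uniformly over the $P\in\cQ$ under which a default model is correctly specified, $\widetilde{ATT}(g,t)=\hat\theta_{00}$ with probability tending to one.

(iii) Uniformly over the $P\in\cQ$ whose pattern of correctly specified models is in $\cF^*$, $\widetilde{ATT}(g,t)-ATT(g,t)=O_p(\kappa_n)$.
\end{theorem}

Part (i) replaces the ``one of two'' condition in Theorem 2 of CS by ``one of $J+K+2$,'' and part (ii) shows that their estimator is recovered under their condition. Corollary \ref{cor:pat} shows that part (i) cannot in general be made uniform. Theorem \ref{thm:max}(ii) shows that $\kappa_n$ in part (iii) cannot in general be replaced by $n^{-1/2}$.

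\begin{remark}
The same device protects an efficient estimator. Let $\hat\vartheta$ be any estimator, such as that of \citet{CSX}. Report $\hat\vartheta$ if $|\hat\vartheta-\Phi(\hat\theta)|\leq\kappa_n$, and $\Phi(\hat\theta)$ otherwise. By Theorem \ref{thm:unif} and the triangle inequality, the error is $O_p(\kappa_n)$ uniformly on $\cQ^*$. At any $P\in\cQ^*$ where $\hat\vartheta$ is root-$n$ consistent, $\hat\vartheta$ is reported with probability tending to one, so its limit law is kept.
\end{remark}

\section{Conclusion}\label{sec:con}

The additional comparison groups and base periods of a staggered design make it possible to go strictly beyond double robustness. A median of three functions of the array of DR estimands keeps both guarantees of CS, and it adds every case in which one weighting model and one outcome model are valid. No further parallel trends scenario can be added under uniform consistency. More generally, a union of scenarios can be handled exactly when each pair of them can.

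The analysis has limits. The characterization concerns linear restrictions that are compatible with a common reference, and it imposes no smoothness on the functions that are not modeled. The number of periods is fixed. We have not studied finite-sample performance, where the trade-off in Remark \ref{r:cost} may matter.

\section*{Appendix A: Proofs of Main Results}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We begin with five lemmas. Throughout, $ATT$ stands for $ATT(g,t)$, and $e_g\in\R^\cC$ and $e_t\in\R^\cT$ are coordinate vectors.

Let $\bar g=\max\cC$ and $\Delta Y_r(0)=Y_r(0)-Y_{r-1}(0)$. Assumption 5 of CS states that the following two functions of $X$ agree almost surely:
\begin{equation}\label{eq:cs5}
\E[\Delta Y_r(0)\mid X,G=c]=\E[\Delta Y_r(0)\mid X,G>s],
\end{equation}
for all $c\in\cC\setminus\{\bar g\}$ and $r,s\in\{2,\dots,\cT\}$ with $r\geq c-\delta$ and $r+\delta\leq s<\bar g$. Their Theorem 1(ii) concerns periods $t$ with $t+\delta\leq\bar s$, where $\bar s=\min\{\cT,\bar g-1\}$.

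\begin{lemma}\label{l:cs}
(i) If $t+\delta\leq\bar s$, then \eqref{eq:cs5} implies Assumption \ref{a:pt} with $t_0=\max\{1,\min\cC-\delta-1\}$. (ii) Under Assumptions \ref{a:ant}--\ref{a:ov}, every correctly specified model is valid.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:cs}:} (i) Fix $r$ with $t_0<r\leq t$, and let $d_r(X)$ be the left side of \eqref{eq:cs5} for $c=\min\cC$. Then
\[
\E[(\Delta Y_r(0)-d_r(X))\one\{G>s\}\mid X]=0\qquad\text{for } r+\delta\leq s\leq\bar s .
\]
Take differences in $s$ and note that $\{G>\bar s\}=\{G=\bar g\}$. This shows that every group $c>r+\delta$ has conditional trend $d_r$. For a group $c\leq r+\delta$, the same follows from \eqref{eq:cs5} with $s=r+\delta$. Now set $\mu_s=\sum_{t_0<r\leq s}d_r$ and $a_c(X)=\E[Y_{t_0}(0)\mid X,G=c]$.

(ii) Since the $\lambda_{kb}$ sum to one, $\E[Y_t(0)-\sum_b\lambda_{kb}Y_b(0)\mid X,G]$ depends on $X$ only. Hence the first condition for a valid weighting model implies the second. For the same reason, $\E[R_k(0)\mid X,G]=d(X)$ for some function $d$. By Assumption \ref{a:ant}, correct specification of outcome model $k$ means $d(X)\sum_{c\in\cN}\pi_c(X)=0$ a.s. The sum is a.s.\ positive on $\{G\in\cN\}$, and also on $\{G=g\}$ by Assumption \ref{a:ov}. So $d(X)=0$ a.s.\ on these events. $\square$

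\begin{lemma}\label{l:arr}
Let $\theta$ be a finite array and $a\in\R$. If some row or some column is identically $a$, then $a$ lies between $\Phi_1(\theta)$ and $\Phi_2(\theta)$. If some row and some column are, then $\Phi_1(\theta)=\Phi_2(\theta)=a$. Moreover, $|\Phi(\theta)-\Phi(\theta')|\leq\|\theta-\theta'\|_\infty$ for all arrays $\theta,\theta'$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:arr}:} A row equal to $a$ has maximum and minimum $a$, so $\Phi_1\leq a\leq\Phi_2$. If a column equals $a$, every row has maximum at least $a$ and minimum at most $a$, so $\Phi_2\leq a\leq\Phi_1$. The last claim holds because maxima, minima and medians of $1$-Lipschitz functions are $1$-Lipschitz. $\square$

\bigskip
For $u\in\R^\cC$ and $z=(y,\tau)$, define the bilinear product $u\circ z=((u_cy_{cs})_{c,s},\,u_g\tau)$. In the next lemma, outcomes have the form $Y_s=\mu_s^\circ(X)+\sigma_s$ with $\sigma\in\{-1,1\}^\cT$, so $W$ is equivalent to $(X,G,\sigma)$. Densities are taken with respect to the product of $F$ and counting measure.

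\begin{lemma}\label{l:mask}
Let $S$ be a scenario. Take finitely many $z^r\in V_S$ with $\sum_r\|z^r\|_1\leq1/2$, and measurable $u^r(x)\in U_S(x)$ with $\sum_r\|u^r(x)\|_1\leq\varepsilon/2$. Put
\[
(Z(x),\zeta(x))=\sum_ru^r(x)\circ z^r,\qquad \vartheta=\int\zeta\,dF\Big/\int\pi_g^\circ\,dF,
\]
and let $Q_Z$ have density $q_Z(x,c,\sigma)=2^{-\cT}\{\pi_c^\circ(x)+\sum_sZ_{cs}(x)\sigma_s\}$. Then $q_Z\geq2^{-\cT}\varepsilon$ and, for every $n$, every estimator $\hat\vartheta$ and every $\rho>0$,
\begin{equation}\label{eq:mask}
Q_Z^n(|\hat\vartheta-\vartheta|>\rho)\leq\sup_{P\in\cP(S)}P^n(|\hat\vartheta-ATT|>\rho).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:mask}:} The bound on $q_Z$ follows from $\sum_s|Z_{cs}|\leq\varepsilon/4$. Since $F$ is atomless, we can partition $\R^d$ into $M$ sets of measure $1/M$. Let the functions $\xi^r(x)$ be constant on each set, with values that are independent fair signs across sets and across $r$. With $\bar u^r=\sum_cu_c^r$, define
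\[
\pi^\xi=\pi^\circ+\sum_r\xi^r(u^r-\bar u^r\pi^\circ),\qquad (y^\xi,\tau^\xi)=\sum_r(\xi^r+\bar u^r)z^r .
\]
The vector $\pi^\xi(x)$ lies in $U_S(x)$, sums to one and has entries at least $\varepsilon$. The vector $(y^\xi(x),\tau^\xi(x))$ lies in $V_S$ and has $\ell_1$-norm at most one.

Under $P_\xi$, draw $X\sim F$, draw $G$ from $\pi^\xi(X)$, and draw $\sigma$ with probabilities $2^{-\cT}\{1+\sum_sy^\xi_{Gs}(X)\sigma_s\}$. Then $\E[\sigma_s\mid X,G]=y^\xi_{Gs}(X)$. Set $Y_t(0)=Y_t-\tau^\xi(X)$ when $G=g$, and $Y_s(0)=Y_s$ in all other cases. Thus $P_\xi\in\cP(S)$. Averaging over the signs at a fixed $x$ gives $\E_\xi[\pi^\xi]=\pi^\circ$ and
\begin{equation}\label{eq:avg}
\E_\xi\big[\pi^\xi\circ(y^\xi,\tau^\xi)\big]=\sum_r\bar u^r\pi^\circ\circ z^r+\sum_r(u^r-\bar u^r\pi^\circ)\circ z^r=(Z,\zeta).
\end{equation}

The density of one observation is $2^{-\cT}\{\pi_c^\xi+\sum_s\pi_c^\xi y_{cs}^\xi\sigma_s\}$, and by \eqref{eq:avg} its average is $q_Z$. If $X_1,\dots,X_n$ fall in distinct sets of the partition, the $n$ densities involve independent signs. So $\E_\xi[P_\xi^n]$ and $Q_Z^n$ have the same density on that event. Its complement has probability at most $n^2/M$ under both laws, and hence their total variation distance is at most $n^2/M$.

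Under $P_\xi$ the target is $ATT_\xi=\int\pi_g^\xi\tau^\xi dF/\int\pi_g^\xi dF$. Each integral is a sum of $M$ independent terms bounded by $1/M$. By \eqref{eq:avg} and Chebyshev's inequality, $ATT_\xi\to\vartheta$ in probability as $M\to\infty$. For $\eta>0$,
\[
Q_Z^n(|\hat\vartheta-\vartheta|>\rho+\eta)\leq\sup_{P\in\cP(S)}P^n(|\hat\vartheta-ATT|>\rho)+\Pr(|ATT_\xi-\vartheta|>\eta)+n^2/M .
\]
Let $M\to\infty$ and then $\eta\downarrow0$. $\square$

\begin{lemma}\label{l:pt}
Let $(U,H)$ be a parallel trends scenario.

(i) Let $w(x)\in\R^\cC$ be measurable and supported on $\cN$, and let $\lambda\in\R^\cT$ be supported on $\cB$ and sum to one. Then $\Lambda^{w,\lambda}=(e_g-w)(e_t-\lambda)'$ is exact if $e_g-w(x)\perp U(x)$ for almost every $x$, or if $e_t-\lambda\perp H$.

(ii) If $\Lambda$ is exact, then for almost every $x$ the bilinear form
\[
B_x(u,v)=u_gv_t+\sum_{(c,s)\in\Omega}\Lambda_{cs}(x)u_cv_s
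\]
vanishes on $U(x)\times H$. This form is never identically zero, since $B_x(e_g,e_t)=1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:pt}:} Take $(y,\tau)\in V(H)$ with associated $(a,v)$. Then $y_{ct}-\sum_b\lambda_by_{cb}$ equals $(e_t-\lambda)'v$ for $c\in\cN$, and it equals $\tau+(e_t-\lambda)'v$ for $c=g$. Therefore
\[
\sum_{c,s}\Lambda^{w,\lambda}_{cs}u_cy_{cs}-u_g\tau=\{(e_g-w)'u\}\{(e_t-\lambda)'v\},
\]
which proves (i). For (ii), recall that $(g,t)\notin\Omega$. For $v\in H$, the pair given by $y_{cs}=v_s\one\{(c,s)\in\Omega\}$ and $\tau=-v_t$ lies in $V(H)$. Substitute it into \eqref{eq:exact}. $\square$

\begin{lemma}\label{l:exp}
Under Assumptions \ref{a:iid} and \ref{a:reg}, uniformly over $\cQ$, $\E\|\psi\|^3$ is bounded,
\[
\sqrt n(\hat\theta-\theta)=\sqrt n\,\E_n[\psi]+o_p(1)\qquad\text{and}\qquad \E_n[\hat\psi\hat\psi']=\E[\psi\psi']+o_p(1),
\]
where arrays are read as vectors.
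\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:exp}:} All statements are uniform over $\cQ$. Near $\gamma^*$, the function $h$ and its first two derivatives have an envelope with bounded third moment. Since $\hat\gamma-\gamma^*=O_p(n^{-1/2})$, Taylor's theorem and Chebyshev's inequality give
\[
\E_n[h(W;\hat\gamma)]=\E_n[h]+\E[\partial h/\partial\gamma'](\hat\gamma-\gamma^*)+O_p(n^{-1}).
\]
By Assumption \ref{a:reg}(ii), $f$ has bounded first and second derivatives on a ball of fixed radius around $\E[h]$. This gives the expansion and the moment bound. Next, $\|h(W;\hat\gamma)-h(W;\gamma^*)\|$ is at most the envelope times $\|\hat\gamma-\gamma^*\|$, and the sample means that enter $\hat\psi$ are consistent. With Assumption \ref{a:reg}(iii), this gives $\E_n\|\hat\psi-\psi\|^2=o_p(1)$. The last claim follows from the Cauchy--Schwarz inequality and the law of large numbers for the uniformly integrable variables $\psi\psi'$. $\square$

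\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:id}:} By Assumption \ref{a:ant}, $\E[R_k-R_k(0)\mid X,G]$ is zero on $\{G\in\cN\}$ and equals $\E[Y_t-Y_t(0)\mid X,G]$ on $\{G=g\}$. Hence
\begin{equation}\label{eq:bias}
\theta_{jk}-ATT=\E\left[\left(\frac{G_g}{\E[G_g]}-\frac{w_j}{\E[w_j]}\right)R_k(0)\right].
\end{equation}
If $k\in L$, the right side is zero for every $j$, by conditioning on $(X,G)$. If $j\in I$, then $\E[w_j]=\E[G_g]$ and $\E[(G_g-w_j)m_k(X)]=0$, so the second condition for validity makes it zero for every $k$. Thus the rows in $I$ and the columns in $L$ are identically $ATT$.

If there is such a row or column, Lemma \ref{l:arr} places $ATT$ in the interval with endpoints $\Phi_1(\theta)$ and $\Phi_2(\theta)$. The median $\Phi(\theta)$ is the projection of $\theta_{00}$ onto this interval, so it is at least as close to $ATT$ as $\theta_{00}$ is. This proves (ii). If $0\in I$ or $0\in L$, then $\theta_{00}=ATT$ and (i) follows from (ii). If $I$ and $L$ are both nonempty, the interval is the single point $ATT$ by Lemma \ref{l:arr}. $\square$

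\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:crit}:}

\textbf{Part 1: Sufficiency.} Let $\Lambda$ be exact for $S$ and $S'$, and put $\varphi(W)=\sum_s\Lambda_{Gs}(X)(Y_s-\mu_s^\circ(X))$. On $\cP(S)\cup\cP(S')$, \eqref{eq:exact} gives $\E[\varphi\mid X]=\pi_g(X)\tau(X)$, whose mean is $\E[G_g]ATT$. Define
\[
\hat\vartheta_{SS'}=\E_n\big[\varphi\,\one\{\|\Lambda(X)\|\leq n^{1/4}\}\big]\big/\E_n[G_g],
\]
where $\|\cdot\|$ is the Frobenius norm and the ratio is zero if $\E_n[G_g]=0$. The numerator has bias at most $C^2F(\|\Lambda\|>n^{1/4})\to0$ and variance $O(n^{-1/2})$. Since $\E[G_g]\geq\varepsilon$, the estimator is uniformly consistent on $\cP(S)\cup\cP(S')$. If $\Lambda\in L^2(F)$, omit the truncation. The numerator is then unbiased with variance $O(n^{-1})$, so the estimator is uniformly root-$n$ consistent. Being a ratio of sample means, it is also asymptotically linear at $P^\circ$. This proves sufficiency in (iii).

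For (i) and (ii), let $\hat\vartheta=\min_S\max_{S'}\hat\vartheta_{SS'}$. If $P\in\cP(S_0)$, then
\[
\min_S\hat\vartheta_{SS_0}\leq\hat\vartheta\leq\max_{S'}\hat\vartheta_{S_0S'} .
\]
Each of the finitely many estimators in these bounds has the required uniform property on $\cP(S_0)$, and so does $\hat\vartheta$.

\textbf{Part 2: Necessity in (i).} Fix $S$ and $S'$. Choose bases $(z^r)$ of $V_S$ and $(\tilde z^r)$ of $V_{S'}$, scaled as in Lemma \ref{l:mask}. Let $\cZ(x)$ be the linear space of all vectors
\begin{equation}\label{eq:rep}
\sum_ru^r\circ z^r-\sum_r\tilde u^r\circ\tilde z^r,\qquad u^r\in U_S(x),\quad\tilde u^r\in U_{S'}(x).
\end{equation}
Condition \eqref{eq:exact} holds at $x$ for both scenarios if and only if
\begin{equation}\label{eq:sys}
\langle\Lambda(x),Z\rangle=\zeta\qquad\text{for all }(Z,\zeta)\in\cZ(x).
\end{equation}
This linear system is solvable if and only if $(0,1)\notin\cZ(x)$. Using the projections onto $U_S(x)$ and $U_{S'}(x)$, both \eqref{eq:rep} and \eqref{eq:sys} can be written with matrices that are measurable in $x$. The Moore--Penrose inverse is a measurable function of a matrix. So the set where \eqref{eq:sys} is solvable is measurable, its minimum-norm solution is measurable, and any measurable element of $\cZ(x)$ has a representation \eqref{eq:rep} with measurable coefficients.

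Suppose that no $\Lambda$ is exact for both scenarios. Then $(0,1)\in\cZ(x)$ on a set $E$ with $F(E)>0$. Represent $(0,1)$ there as in \eqref{eq:rep}. Multiply the coefficients by a measurable function $\chi(x)\in(0,1]$ small enough for Lemma \ref{l:mask} to apply to both sums, and set them to zero off $E$. The two sums $(Z,\zeta)$ and $(\tilde Z,\tilde\zeta)$ now satisfy $Z=\tilde Z$ and $\zeta-\tilde\zeta=\chi\one_E$. Hence $Q_Z=Q_{\tilde Z}$, while $\rho=(\vartheta-\tilde\vartheta)/3$ is positive and does not depend on $n$. The events $\{|\hat\vartheta-\vartheta|\leq\rho\}$ and $\{|\hat\vartheta-\tilde\vartheta|\leq\rho\}$ are disjoint, so one of them has $Q_Z^n$-probability at most $1/2$. The claim follows from \eqref{eq:mask}.

\textbf{Part 3: Necessity in (ii).} Suppose that $\hat\vartheta$ is uniformly root-$n$ consistent, and fix $S$ and $S'$. By Part 2, \eqref{eq:sys} is solvable almost everywhere. Let $\Lambda(x)$ be its minimum-norm solution, and suppose that $\int\|\Lambda\|^2dF=\infty$. The minimum-norm solution lies in the space of first components of $\cZ(x)$. By \eqref{eq:sys}, it follows that $(\Lambda(x),\|\Lambda(x)\|^2)\in\cZ(x)$.

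Represent this vector as in \eqref{eq:rep}, and let $E_A$ be the set where all coefficients have norm at most $A$. Then $D_A^2=\int_{E_A}\|\Lambda\|^2dF$ is finite and tends to infinity with $A$. Fix $A$ with $D_A>0$ and multiply the coefficients by $\varepsilon\one_{E_A}/(D_A\sqrt n)$. For large $n$, Lemma \ref{l:mask} applies to both sums, and
\[
\vartheta-\tilde\vartheta\geq\frac{\varepsilon D_A}{\sqrt n},\qquad
\chi^2(Q_Z,Q_{\tilde Z})\leq\frac1\varepsilon\int\|Z-\tilde Z\|^2dF=\frac\varepsilon n .
\]
The bound on the chi-square divergence uses $q_{\tilde Z}\geq2^{-\cT}\varepsilon$ and the orthonormality of the signs $\sigma_s$. There are at least two groups, so $\varepsilon\leq1/4$. The total variation distance between $Q_Z^n$ and $Q_{\tilde Z}^n$ is therefore at most $\frac12\{(1+\varepsilon/n)^n-1\}^{1/2}<1/2$. Using disjoint events as in Part 2, together with \eqref{eq:mask}, we obtain
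\[
\sup_PP^n\big(\sqrt n\,|\hat\vartheta-ATT|>\varepsilon D_A/3\big)\geq1/4\qquad\text{for all large }n .
\]
Since $D_A$ can be arbitrarily large, this contradicts uniform root-$n$ consistency.

\textbf{Part 4: Necessity in (iii).} Under $P^\circ$ we have $ATT=0$, and $W$ has law $Q_0$. Let $\psi$ be the influence function of $\hat\vartheta$, let $\E^\circ$ denote expectation under $P^\circ$, and put $p=\int\pi_g^\circ dF$. Define
\[
\Lambda_{cs}(x)=p\,\E^\circ[\psi\sigma_s\mid X=x,G=c].
\]
This function is in $L^2(F)$, because $\pi_c^\circ\geq2\varepsilon$. We show that it is exact for each $S\in\cS$.

Take $z=(y,\tau)\in V_S$ with $\|z\|_1\leq1/2$, a bounded measurable $u(x)\in U_S(x)$, and $\eta\in\R$. For large $n$, Lemma \ref{l:mask} applies to the single term $(\eta u/\sqrt n)\circ z$. The resulting law $Q_Z$ has density $1+\eta n^{-1/2}\dot\ell$ with respect to $Q_0$, where
\[
\dot\ell=u_G(X)\sum_sy_{Gs}\sigma_s\big/\pi_G^\circ(X)
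\]
is bounded and has mean zero. The log likelihood ratio of the sample is thus $\eta\sqrt n\,\E_n[\dot\ell]-\eta^2\E^\circ[\dot\ell^2]/2+o_p(1)$. By Le Cam's third lemma \citep[Example 6.7]{vdV}, under $Q_Z^n$,
\[
\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{d}N\big(\eta\beta,\E^\circ[\psi^2]\big),
\]
where
\[
\beta=\E^\circ[\psi\dot\ell]-\frac1p\int u_g\tau\,dF=\frac1p\int\Big(\sum_{c,s}\Lambda_{cs}u_cy_{cs}-u_g\tau\Big)dF .
\]
By \eqref{eq:mask} and uniform root-$n$ consistency, there is a $\rho$, not depending on $\eta$, such that this limit law gives mass at most $1/4$ to the complement of $[-\rho,\rho]$. Letting $\eta\to\infty$ forces $\beta=0$.

Now let $z$ range over a basis of $V_S$. Let $u(x)$ be a column of the projection onto $U_S(x)$, multiplied by the indicator of an arbitrary measurable set. It follows that \eqref{eq:exact} holds for almost every $x$. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:max}:} Let $w^0(x)$ be $o_0(x)$ times the indicator vector of $\cN_0$, and let $\lambda^0$ be the coordinate vector of $b_0$. By Lemma \ref{l:pt}(i), $\Lambda^{w^0,\lambda^0}$ is exact for $S_{ps}$ and $S_{or}$. Under (a) or (b), it is also exact for $S$. Under (c), $\Lambda^{w^0,\lambda}$ is exact for $S_{ps}$ and $S$, and $\Lambda^{w,\lambda^0}$ is exact for $S_{or}$ and $S$. Theorem \ref{thm:crit}(i) gives sufficiency in (i).

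For the rest of the proof, suppose that (a) and (b) both fail. Since $U_0(x)$ and $H_0$ are hyperplanes, $H+H_0=\R^\cT$, and $U(x)+U_0(x)=\R^\cC$ on a set $E$ of positive measure.

Suppose that a uniformly consistent estimator exists. By Theorem \ref{thm:crit}(i), some $\Lambda$ is exact for $S$ and $S_{ps}$. By Lemma \ref{l:pt}(ii), $B_x$ vanishes on $\R^\cC\times H$ for some $x\in E$. Taking $u=e_g$ gives
\[
v_t=-\sum_{b\in\cB}\Lambda_{gb}(x)v_b\qquad\text{for all }v\in H .
\]
The coefficients $\lambda_b=-\Lambda_{gb}(x)$ sum to one because $H$ contains the constants. Likewise, some $\tilde\Lambda$ is exact for $S$ and $S_{or}$, and its form vanishes on $U(x)\times\R^\cT$ for almost every $x$. Taking $v=e_t$ gives
\[
u_g=-\sum_{c\in\cN}\tilde\Lambda_{ct}(x)u_c\qquad\text{for all }u\in U(x).
\]
This is (c), and (i) is proved.

If the estimator in (ii) existed, Theorem \ref{thm:crit}(iii) would give one $\Lambda$ exact for all three scenarios. For some $x\in E$, its form $B_x$ would vanish on $U_0(x)\times\R^\cT$, on $\R^\cC\times H_0$ and on $U(x)\times H$. By bilinearity it would vanish identically, contrary to Lemma \ref{l:pt}(ii). $\square$

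\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:pat}:} If two patterns cover $(j,k)$, apply Lemma \ref{l:pt}(i) with the weights $o_j$ on $\cN_j$ and base period $b_k$. This gives a bounded $\Lambda$ that is exact for both. Sufficiency follows from Theorem \ref{thm:crit}(ii).

Now suppose that $(I,L)$ and $(I',L')$ cover no common cell and that some $\Lambda$ is exact for both. We show that $B_x$ vanishes identically for almost every $x$, contradicting Lemma \ref{l:pt}(ii). This is immediate if either pattern is $(\emptyset,\emptyset)$, so assume that neither is.

If $I\neq\emptyset$, then $L'=\emptyset$, hence $I'\neq\emptyset$, hence $L=\emptyset$, and also $I\cap I'=\emptyset$. The linear functionals that define the $U_j(x)$ are linearly independent, because their restrictions to the coordinates in $\cN$ are. The annihilators of $\bigcap_{j\in I}U_j(x)$ and $\bigcap_{j\in I'}U_j(x)$ therefore intersect trivially, so these two subspaces sum to $\R^\cC$. Neither scenario restricts $v$, and $B_x$ vanishes identically.

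If $I=\emptyset$, then $L\neq\emptyset$, hence $I'=\emptyset$ and $L\cap L'=\emptyset$. The same argument applies to the linearly independent functionals $v\mapsto v_t-v_{b_k}$. Theorem \ref{thm:crit}(i) now gives necessity.

Finally, $(I,L)$ covers a cell in row $0$ if and only if $0\in I$ or $L\neq\emptyset$. It covers a cell in column $0$ if and only if $0\in L$ or $I\neq\emptyset$. Both hold if and only if $(I,L)\in\cF^*$. Each member of $\cF^*$ covers all of row $0$, or all of column $0$, or a full row and a full column. Hence any two members cover a common cell. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:unif}:} On $\cQ^*$, Theorem \ref{thm:id} and Lemma \ref{l:arr} give
\begin{equation}\label{eq:lip}
|\Phi(\hat\theta)-ATT|\leq\|\hat\theta-\theta\|_\infty .
\end{equation}
The right side is uniformly $O_p(n^{-1/2})$ by Lemma \ref{l:exp}.

Take any sequence $P_n\in\cQ^*$. Every subsequence has a further subsequence along which $\E[\psi\psi']$ converges to some $\Sigma$, and $\Sigma\neq0$ by Assumption \ref{a:reg}(iv). Along it, Lemma \ref{l:exp} and Lyapunov's central limit theorem give $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\Sigma)$. Given the data, the multiplier vector is normal with covariance $\E_n[\hat\psi\hat\psi']$, which tends to $\Sigma$ in probability. The distribution function of $\|N(0,\Sigma)\|_\infty$ is continuous, and it is strictly increasing on $[0,\infty)$. So $\hat q$ converges in probability to its $(1-\alpha)$-quantile, and
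\[
P_n\big(\sqrt n\,\|\hat\theta-\theta\|_\infty\leq\hat q\big)\to1-\alpha .
\]
Since the sequence was arbitrary, this and \eqref{eq:lip} prove the claims. For simultaneous coverage, stack the arrays of the different pairs $(g,t)$ and repeat the argument. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:any}:} Let $(I,L)$ be the pattern of correctly specified models. These models are valid by Lemma \ref{l:cs}(ii). Lower orthants determine finite signed measures, so the population version of a specification statistic is zero if and only if the model is correctly specified. They also form a Vapnik--Chervonenkis class. Hence, for square-integrable $\phi$,
\[
\E\sup_x\big|(\E_n-\E)[\phi(W)\one\{X\leq x\}]\big|\leq c_d\,(\E[\phi^2]/n)^{1/2},
\]
with $c_d$ depending only on $d$ \citep[Theorems 2.6.7 and 2.14.1]{vdVW}. By Assumption \ref{a:reg}, replacing $\gamma^*$ with $\hat\gamma$ changes each statistic by $O_p(n^{-1/2})$. So each statistic is uniformly within $O_p(n^{-1/2})$ of its population version. With probability tending to one, therefore, $\hat I\supseteq I$ and $\hat L\supseteq L$ uniformly over $\cQ$, and $(\hat I,\hat L)=(I,L)$ at each fixed $P$.

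The family $\cF^*$ is closed under enlarging $I$ and $L$. So if $(I,L)\in\cF^*$, then \eqref{eq:lip} holds and the first selection rule applies with probability tending to one, uniformly. The error is then at most $\kappa_n+\|\hat\theta-\theta\|_\infty$, which proves (iii). If a default model is correct, then $\theta_{00}=\Phi(\theta)$. Hence $|\hat\theta_{00}-\Phi(\hat\theta)|\leq2\|\hat\theta-\theta\|_\infty\leq\kappa_n$ with probability tending to one, uniformly. As $(0,0)$ is the first cell, (ii) follows.

For (i), fix $P$. If $(I,L)\in\cF^*$, then with probability tending to one the cells that satisfy $|\hat\theta_{jk}-\Phi(\hat\theta)|\leq\kappa_n$ are exactly those with $\theta_{jk}=ATT$, and the first of these is selected. If $(I,L)\notin\cF^*$, then with probability tending to one the first cell covered by $(I,L)$ is selected, and it has $\theta_{jk}=ATT$ by \eqref{eq:bias}. In both cases, Lemma \ref{l:exp} and the central limit theorem complete the proof. $\square$

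\begin{thebibliography}{99}\small

\bibitem[Abadie(2005)]{Abadie} Abadie, A. (2005), ``Semiparametric difference-in-differences estimators,'' \emph{Review of Economic Studies}, 72, 1--19.

\bibitem[Arkhangelsky et~al.(2021)]{SDID} Arkhangelsky, D., Athey, S., Hirshberg, D. A., Imbens, G. W., and Wager, S. (2021), ``Synthetic difference-in-differences,'' \emph{American Economic Review}, 111, 4088--4118.

\bibitem[Balakrishnan et~al.(2023)]{BKW} Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023), ``The fundamental limits of structure-agnostic functional estimation,'' arXiv:2305.04116.

\bibitem[Ban and K\'edagni(2022)]{BK} Ban, K., and K\'edagni, D. (2022), ``Robust difference-in-differences models,'' arXiv:2211.06710.

\bibitem[Cai and Low(2004)]{CL} Cai, T. T., and Low, M. G. (2004), ``Minimax estimation of linear functionals over nonconvex parameter spaces,'' \emph{Annals of Statistics}, 32, 552--576.

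\bibitem[Callaway and Sant'Anna(2021)]{CS} Callaway, B., and Sant'Anna, P. H. C. (2021), ``Difference-in-differences with multiple time periods,'' \emph{Journal of Econometrics}, 225, 200--230; arXiv:1803.09015.

\bibitem[Chen et~al.(2025)]{CSX} Chen, X., Sant'Anna, P. H. C., and Xie, H. (2025), ``Efficient difference-in-differences and event study estimators,'' arXiv:2506.17729.

\bibitem[Cui and Tchetgen Tchetgen(2024)]{CT} Cui, Y., and Tchetgen Tchetgen, E. J. (2024), ``Selective machine learning of doubly robust functionals,'' \emph{Biometrika}, 111, 517--535.

\bibitem[Deng and Kang(2026)]{DK} Deng, Y., and Kang, L. (2026), ``Doubly robust estimation of treatment effects in staggered difference-in-differences with time-varying covariates,'' arXiv:2603.04080.

\bibitem[Garc\'ia Meixide and R\'ios Insua(2026)]{GR} Garc\'ia Meixide, C., and R\'ios Insua, D. (2026), ``Identification multiplicity across study designs,'' arXiv:2611.29908.

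\bibitem[Han and Wang(2013)]{HW} Han, P., and Wang, L. (2013), ``Estimation with missing data: beyond double robustness,'' \emph{Biometrika}, 100, 417--430.

\bibitem[Heckman et~al.(1997)]{HIT} Heckman, J. J., Ichimura, H., and Todd, P. (1997), ``Matching as an econometric evaluation estimator: evidence from evaluating a job training programme,'' \emph{Review of Economic Studies}, 64, 605--654.

\bibitem[Juditsky and Nemirovski(2020)]{JN} Juditsky, A., and Nemirovski, A. (2020), ``Near-optimal recovery of linear and $N$-convex functions on unions of convex sets,'' \emph{Information and Inference}, 9, 423--453.

\bibitem[Kang et~al.(2016)]{KZCS} Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016), ``Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization,'' \emph{Journal of the American Statistical Association}, 111, 132--144.

\bibitem[Lipkovitz(2026)]{Lip} Lipkovitz, R. (2026), ``Any-one robust treatment effect estimation with higher-order Neyman orthogonality,'' arXiv:2612.31778.

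\bibitem[Marcus and Sant'Anna(2021)]{MS} Marcus, M., and Sant'Anna, P. H. C. (2021), ``The role of parallel trends in event study settings: an application to environmental economics,'' \emph{Journal of the Association of Environmental and Resource Economists}, 8, 235--275.

\bibitem[Molina et~al.(2017)]{Mol} Molina, J., Rotnitzky, A., Sued, M., and Robins, J. M. (2017), ``Multiple robustness in factorized likelihood models,'' \emph{Biometrika}, 104, 561--581.

\bibitem[Robins and Ritov(1997)]{RR97} Robins, J. M., and Ritov, Y. (1997), ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statistics in Medicine}, 16, 285--319.

\bibitem[Robins and Rotnitzky(2001)]{RR01} Robins, J. M., and Rotnitzky, A. (2001), ``Comment on `Inference for semiparametric models: some questions and an answer','' \emph{Statistica Sinica}, 11, 920--936.

\bibitem[Sant'Anna and Zhao(2020)]{SZ} Sant'Anna, P. H. C., and Zhao, J. (2020), ``Doubly robust difference-in-differences estimators,'' \emph{Journal of Econometrics}, 219, 101--122.

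\bibitem[Stute(1997)]{Stute} Stute, W. (1997), ``Nonparametric model checks for regression,'' \emph{Annals of Statistics}, 25, 613--641.

\bibitem[Testa et~al.(2025)]{TCR} Testa, L., Chiaromonte, F., and Roeder, K. (2025), ``Rescuing double robustness: safe estimation under complete misspecification,'' arXiv:2509.22446.

\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{vdVW} van der Vaart, A. W., and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.

\end{thebibliography}

\end{document}
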